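# Two-Sample Tests for Inhomogeneous Random Graphs under Adversarial Corruption: Optimality in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two samples of $m$ inhomogeneous Erdős-Rényi (IER) graphs on $n$ vertices, in which an adversary may inspect the data and replace an $\eta$ fraction of the graphs. For $\eta$ below a small constant and $m$ above a constant, we determine the minimax separation radius for testing equality of the two models in every norm that is invariant under permutations and sign changes of the entries. The bounds match up to factors depending only on the target risk, and one test is optimal for all these norms. For the $L_r$ norm with fixed $2\le r<\infty$ and separation $\varepsilon\ge C\eta$, the optimal sample complexity has order $n^{2/r}/\varepsilon^2+(n\eta/\varepsilon^r)^{2/(r-1)}$. Our proof also removes the logarithmic factors from the known sample complexity of Gaussian mean testing against an adaptive adversary. For an arbitrary set of alternatives, we show that robust testing is equivalent to testing on clean data with error $e^{-\eta^2m}$, up to constants in the sample size and separation and a factor $O(\log(1/\eta))$ in the exponent. Our tests are not computationally efficient, and for $2<r<\infty$ we give low-degree evidence that this is unavoidable.

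## 1 INTRODUCTION

Many studies compare two groups of networks on a common vertex set, such as the brain networks of patients and of controls. The groups are usually small compared with the size of the networks, and some of the networks are unreliable: a scan may be distorted, or a subject assigned to the wrong group. A single bad network can alter every edge, so a few of them can imitate or hide a difference between the groups. In this paper we determine which differences remain detectable in the following standard model.

**Definition 1.1.** Let $N=\binom n2$, and identify a symmetric $n\times n$ matrix with zero diagonal with the vector in $\mathbb R^N$ of its entries above the diagonal. For $P\in[0,1]^N$, we write $G\sim\mathrm{IER}(P)$ if the edge indicators $a_j(G)\sim\mathrm{Ber}(p_j)$, $1\le j\le N$, are independent.

Given independent $G_1,\dots,G_m\sim\mathrm{IER}(P)$ and $H_1,\dots,H_m\sim\mathrm{IER}(Q)$, and a norm $\|\cdot\|$, the goal is to test
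$$H_0:P=Q\quad\text{versus}\quad H_1:\|P-Q\|\ge\varepsilon.\tag{1}$$
Ghoshdastidar et al. [13] studied (1) for the Frobenius and operator norms. Chatterjee, Saha, Dan and Bhattacharya [8] showed that the sample complexity in the $L_r$ norm is $n^{4/r-1}/\varepsilon^2$ for $1\le r<2$ and $n^{2/r}/\varepsilon^2$ for integers $r\ge2$. Dan [10] proved their conjecture that the second rate holds for all real $r>2$.

These results assume clean data, and the tests are fragile. At $P=Q\equiv\frac12$ the $L_2$ statistic of [8] has standard deviation of order $mn$. Replacing two suitably placed graphs by complete graphs moves its mean by order $n^2$. Thus two bad graphs invalidate the test when $m\ll n$.

**Definition 1.2.** An *$\eta$-adversary* knows $P$, $Q$ and the test, sees all $2m$ graphs, and replaces at most $\eta m$ graphs in each sample by arbitrary graphs. For $S\subseteq[-1,1]^N$, the *minimax risk* is
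$$\mathcal R_{m,\eta}(S)=\inf_\phi\Big\{\sup_{P=Q}\mathbb P(\phi=1)+\sup_{P-Q\in S}\mathbb P(\phi=0)\Big\},$$
where $\phi$ ranges over randomized tests based on the corrupted graphs, and both suprema also range over $\eta$-adversaries. Problem (1) corresponds to $S=\{\delta\in[-1,1]^N:\|\delta\|\ge\varepsilon\}$.

### 1.1 Summary of Results

#### 1.1.1 Optimal Sample Complexities

Call a norm on $\mathbb R^N$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $L_r$, Orlicz and top-$k$ norms. For $\eta$ below an absolute constant and $m$ above a constant, we prove the following.

- An explicit function of $P-Q$ describes, up to constant rescaling, which differences can be detected when their locations and signs are unknown (Theorem 2.1). This gives the minimax separation radius of every symmetric norm, attained by a single test (Corollary 2.2).
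- For $2\le r<\infty$ and $\varepsilon\ge C\eta$, the optimal sample complexity in the $L_r$ norm is $n^{2/r}/\varepsilon^2+(n\eta/\varepsilon^r)^{2/(r-1)}$. For fixed $\varepsilon$ and $\eta>0$, corruption therefore raises the exponent of $n$ from $2/r$ to $2/(r-1)$. We also settle $1\le r<2$ and $r=\infty$ (Theorem 2.3).
- For fixed $\varepsilon,\eta>0$ and $2<r<\infty$, polynomials of degree $D$ fail on a corrupted instance when $mD\ll n^{4/r}$, which is polynomially above the optimal rate (Proposition 2.4).

As in [8], optimality is in the worst case over $P$ and $Q$. Sparse models may allow better rates.

#### 1.1.2 Robustness and High Confidence

For any set $S$, a robust test yields a test on clean data with risk at most $4e^{-\eta^2m/2}$. We prove a converse for $\eta\le1/40$. A clean test for $S/2$ with risk $\exp(-C(1+\eta^2m\log(1/\eta)))$ yields a robust test for $S$ that uses $20m$ graphs per group (Theorem 3.1). This covers every norm, symmetric or not.

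### 1.2 Related Work on Robust Testing

The closest work concerns testing $N(0,I_d)$ against $N(\mu,I_d)$ with $\|\mu\|_2\ge\alpha$. Diakonikolas, Kane and Stewart [11] showed that corruption raises the sample complexity from order $\sqrt d$ to order $d$. Canonne, Hopkins, Li, Liu and Narayanan [7] showed that against an adaptive adversary it is $\sqrt d/\alpha^2+d\eta^2/\alpha^4$ up to polylogarithmic factors, and gave a polynomial-time test. George and Canonne [12] treated sparse means. These papers use Euclidean separation, and we know of no earlier optimal robust rate for $2<r<\infty$. Corruption of the vertices of a single graph, a different problem, is studied in [1]. For clean Gaussian data, $L_r$ testing is classical [15], and Kock and Preinerstorfer [16] give one test that adapts to all finite $r$.

Several of our tools are known. The reduction to a fixed null is noted in [10]. Lower bounds by Hamming couplings appear in [2], and we obtain the couplings from Marton's inequality [18]. Lemma B.1 is a smooth form of the depth argument used in robust estimation [9]. Theorem 3.1(a) is the blowing-up lemma [3]. Subsampling whole observations as a defense is studied in [4], whereas we subsample each edge separately. The new steps are an amplification inequality for the Hamming transport distance (Lemma B.3) and an entropy contraction for deletions (Lemma E.1).

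### 1.3 Asymptotic Notation

The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a/b\to0$. The $L_r$ norm is taken on $\mathbb R^N$, so it differs from that of [8] by the factor $2^{1/r}$.

### 1.4 Organization

Section 2 treats symmetric norms, and Section 3 treats arbitrary alternatives. Complete proofs are in the supplementary materials, which follow the references.

## 2 OPTIMAL SAMPLE COMPLEXITIES

Put $K=1+\eta^2m$, and define the signal strength of $\delta\in\mathbb R^N$ by
$$\Psi(\delta)=\sum_{j=1}^N\min\left\{\frac{m\delta_j^2}{K},\ \frac{e^{m\delta_j^2}-1}{\sqrt{NK}}\right\}.\tag{2}$$
Let $\mathcal O(\delta)$ be the set of vectors obtained from $\delta$ by permutations and sign changes.

**Theorem 2.1.** *There is an absolute constant $\eta_0\in(0,\frac12)$, and for each $\beta\in(0,1)$ a constant $A=A(\beta)\ge4$, such that the following hold for all $n\ge2$, $m\ge A$ and $0\le\eta\le\eta_0$:*

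*(a) $\mathcal R_{m,\eta}(\{\delta\in[-1,1]^N:\Psi(\delta/A)\ge1\})\le\beta$.*

*(b) If $\Psi(A\delta)\le1$ and $\|A\delta\|_\infty\le1$, then $\mathcal R_{m,\eta}(\mathcal O(\delta))\ge1-\beta$.*

The proof is in Sections B and C. For (a), we look for a statistic that changes by at most one when a graph is replaced, and whose mean moves by a large multiple of $\eta m+\sqrt m$ under the alternative. Such a statistic is easy to find when the signal can be estimated, or is strong enough to survive a constant fraction of corruptions. We reduce weaker signals to these two cases. If a random signal could be erased by changing $t$ graphs on average, then a superposition of $k$ independent copies could be erased by changing $kt$ graphs. For suitable $k$ the superposition falls in one of the easy cases, and this bounds $t$ from below with no logarithmic loss.

For a symmetric norm, define
$$\rho=\max\{\|\delta\|:\Psi(\delta)\le1,\ \|\delta\|_\infty\le1\}.\tag{3}$$

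**Corollary 2.2.** *Under the conditions of Theorem 2.1, consider (1) for a symmetric norm.*

*(a) A test that depends on neither the norm nor $\varepsilon$ has risk at most $\beta$ whenever $\varepsilon>A\rho$.*

*(b) Every test has risk at least $1-\beta$ whenever $\varepsilon\le\rho/A$.*

We now evaluate (3) for the $L_r$ norms. Define $m_r$ and $\varepsilon_r$ as follows.

| Norm | Sample complexity $m_r$ | Smallest separation $\varepsilon_r$ |
|---|---|---|
| $1\le r<2$ | $n^{4/r-1}/\varepsilon^2+n^{8/r-2}\eta^2/\varepsilon^4$ | $\eta\, n^{2/r-1}$ |
| $2\le r<\infty$ | $n^{2/r}/\varepsilon^2+(n\eta/\varepsilon^r)^{2/(r-1)}$ | $\eta$ |
| $r=\infty$ | $\log n/\varepsilon^2$ | $\eta$ |

**Theorem 2.3.** *Fix $r\in[1,\infty]$, and consider (1) in the $L_r$ norm under the conditions of Theorem 2.1. There are $c,C>0$, depending only on $r$ and $\beta$, such that the following hold, where for $r=\infty$ we assume $\varepsilon\le c$:*

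*(a) If $\varepsilon\ge C\varepsilon_r$ and $m\ge Cm_r$, the minimax risk is at most $\beta$.*

*(b) If $\varepsilon\le c\varepsilon_r$ or $m\le cm_r$, the minimax risk is at least $1-\beta$.*

The proofs of both results are in Section D.

**Remark 2.1.** Taking $\eta=0$ recovers the rates of [8, 10] and shows that the factor $\log n$ in [8, Theorem 2.4] is needed. Since $\eta$ enters (2) only through $K$, corrupting $O(\sqrt m)$ graphs changes the radius of every symmetric norm by at most a constant factor.

**Remark 2.2.** For $C\eta\le\alpha\le1$, the Gaussian problem of Section 1.2 has sample complexity
$$\Theta\big(\sqrt d/\alpha^2+d\eta^2/\alpha^4\big),$$
with no logarithmic factors. Indeed, the signs of the coordinates of $N(\mu,I_d)$ are independent, and their mean vector has Euclidean norm at least $c\alpha$. The proof of Theorem 2.1(a) applies to such sign vectors in any dimension, which gives the upper bound. For the lower bound, draw the $\mu_j=\pm\alpha/\sqrt d$ independently. The resulting mixture has Kullback-Leibler divergence at most $d\log\cosh(m\alpha^2/d)\le m^2\alpha^4/(2d)$ from the null, and the last paragraph of Section C applies.

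Our tests come from a minimax argument and are not efficient. For $r>2$ we have $4/r>2/(r-1)$, so the next result suggests a computational gap. It is an instance of the low-degree method [17], and parallels the known gap for robust sparse means [6, 11]. It is evidence of hardness, not a proof of it.

**Proposition 2.4.** *Fix $2<r<\infty$, $\varepsilon>0$ and $\eta\in(0,\frac12)$, and let $m,n\to\infty$. Let $\mathbb Q_0$ be the law of the clean data when $P=Q\equiv\frac12$. There is a law $\mathbb Q_1$, within total variation $o(1)$ of a mixture of $\eta$-corrupted alternatives with $\|P-Q\|_r=\varepsilon$, with the following property. If $mD\ll n^{4/r}$, then uniformly over polynomials $h$ of degree at most $D$ in the edge indicators,*
$$|\mathbb E_{\mathbb Q_1}h-\mathbb E_{\mathbb Q_0}h|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q_0}h}.$$

## 3 ARBITRARY ALTERNATIVES

The quantity $\eta^2m$ in (2) has a meaning that does not depend on symmetry. It is the error exponent that a test must reach on clean data.

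**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for every nonempty $S\subseteq[-1,1]^N$, $m\ge1$, $0<\eta\le1/40$ and $\beta\in(0,1)$:*

*(a) If $\mathcal R_{m,\eta}(S)\le\frac14$, then $\mathcal R_{m,0}(S)\le4e^{-\eta^2m/2}$.*

*(b) If $\mathcal R_{m,0}(S/2)\le\exp\big(-\frac C\beta(1+\eta^2m\log\frac1\eta)\big)$, then $\mathcal R_{20m,\eta}(S)\le\beta$.*

The proof is in Section E. A union bound over the possible sets of corrupted graphs would require the exponent $\eta m\log(1/\eta)$. We gain a further factor $\eta$ by adding noise and subsampling each edge independently. The adversary's choice of graphs carries entropy of order $\eta m\log(1/\eta)$, and only an $O(\eta)$ fraction of it survives this operation.

**Remark 3.1.** On clean data the operator and Frobenius norms both admit the radius $\sqrt{n/m}$, but corruption separates them. By the usual net argument, the empirical difference estimates $P-Q$ in operator norm within $C\sqrt{(n+L)/m}$, with probability at least $1-e^{-L}$. Theorem 3.1(b) then gives a robust radius $O(\sqrt{n/m}+\eta\sqrt{\log(1/\eta)})$. By (7) below, the Frobenius radius contains the additional term $\sqrt{n\eta}/m^{1/4}$.

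We do not know whether the factor $\log(1/\eta)$ in Theorem 3.1(b) can be removed for every $S$.

# SUPPLEMENTARY MATERIALS

## A PRELIMINARIES

Let $Y_{ij}=a_j(G_i)-a_j(H_i)$ when this is nonzero, and let $Y_{ij}$ be an independent fair sign otherwise. On clean data, $Y$ is an $m\times N$ array of independent signs with $\mathbb EY_{ij}=\delta_j$, where $\delta=P-Q$. We write $\mathbb P_\delta$ and $\mathbb E_\delta$ for this law, and $Y_i$ for the $i$-th row. An $\eta$-adversary changes at most $2\eta m$ rows. Conversely, $2m$ rows with mean $\delta$ can be read as $m$ graphs from each of $\mathrm{IER}(\frac{1+\delta}2)$ and $\mathrm{IER}(\frac{1-\delta}2)$. The infimum in Definition 1.2 is attained, since the sample space is finite.

Besides the inequalities of Hoeffding and Bernstein and the Rademacher contraction principle [5], we use the following facts. In (F1)–(F3), $\mu$ is a product of $k$ probability measures and $d_H$ is the Hamming distance.

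- **(F1)** If $f$ is 1-Lipschitz for $d_H$, then $\mu(f-\mathbb E_\mu f\ge u)\le e^{-2u^2/k}$ [5].
- **(F2)** Every $\nu$ has a coupling with $\mu$ under which $\mathbb Ed_H\le\sqrt{k\,\mathrm{KL}(\nu\|\mu)/2}$ [18].
- **(F3)** For every set $\mathcal A$, $\mu(d_H(\cdot,\mathcal A)\ge u)\le e^{-u^2/k}/\mu(\mathcal A)$ [19].
- **(F4)** If under $\mu$ the variable $U$ is a sum of $t$ draws without replacement from a list of signs, then $(\mathbb E_\nu U-\mathbb E_\mu U)^2\le2t\,\mathrm{KL}(\nu\|\mu)$. This follows from the bound $\mathbb E_\mu e^{\lambda(U-\mathbb E_\mu U)}\le e^{\lambda^2t/2}$ of [14] and the variational formula for KL.
- **(F5)** If $\mu(E)\le e^{-L}$, then $\nu(E)\le(\mathrm{KL}(\nu\|\mu)+\log2)/L$, by data processing.

## B PROOF OF THEOREM 2.1(a)

Let $\mathcal F$ be the set of functions of $Y$ that change by at most one when one row is replaced. Define the *margin* of $S$ by
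$$\mathcal M(S)=\sup_{f\in\mathcal F}\ \inf_{\delta\in S}\ (\mathbb E_\delta f-\mathbb E_0f).$$
All sets in this section are subsets of $[-1,1]^N$, and the empty set has infinite margin.

### B.1 Strong Signals

Let $\|\delta\|_{(s)}$ be the Euclidean norm of the $s$ entries of $\delta$ that are largest in absolute value.

**Lemma B.1.** *There is an absolute $C_1\ge1$ such that, if $1\le s\le N$ and $m\alpha^2\ge C_1s\log(eN/s)$, then $\mathcal M(\{\|\delta\|_{(s)}\ge\alpha\})\ge cm\min\{1,\alpha\}$.*

*Proof.* Put $\omega=\min\{1,1/\alpha\}$, so that $\omega\alpha=\min\{1,\alpha\}$. Let
$$f(Y)=\frac12\max_v\sum_{i=1}^m\tanh(\omega\langle v,Y_i\rangle),$$
where $v$ ranges over unit vectors with at most $s$ nonzero entries. Then $f\in\mathcal F$. Under $\mathbb P_0$ the rows are symmetric, and $\tanh$ is odd and 1-Lipschitz. The contraction principle gives
$$\mathbb E_0f\le\frac\omega2\,\mathbb E_0\Big\|\sum_iY_i\Big\|_{(s)}\le C\omega\sqrt{ms\log(eN/s)}.$$
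The last step uses Jensen's inequality: $\xi=m^{-1/2}\sum_iY_i$ satisfies $\mathbb E_0\exp(\|\xi\|_{(s)}^2/(4s))\le s^{-1}\sum_j\mathbb E_0e^{\xi_j^2/4}\le2N/s$.

Now suppose $\|\delta\|_{(s)}\ge\alpha$. Let $v$ be the normalized restriction of $\delta$ to its $s$ largest entries, and let $\gamma=\omega\langle v,\delta\rangle\ge\omega\alpha$. The function $h(u)=\mathbb E_{u\delta}\tanh(\omega\langle v,Y_1\rangle)$ has $h(0)=0$ and
$$h'(u)=\sum_j\frac{\delta_j}2\,\mathbb E_{u\delta}\big[\tanh(Z_j+\omega v_j)-\tanh(Z_j-\omega v_j)\big],\qquad Z_j=\omega\sum_{j'\ne j}v_{j'}Y_{1j'}.$$
Every term is nonnegative. If $u\gamma\le1$, then $Z_j$ has mean in $[0,1]$ and variance at most one, so $|Z_j|\le3$ with probability at least $3/4$. Hence $h'(u)\ge c\gamma$ for such $u$, and $h(1)\ge c\min\{1,\gamma\}\ge c\omega\alpha$. Thus $\mathbb E_\delta f\ge cm\omega\alpha$, which is at least twice the bound on $\mathbb E_0f$ when $C_1$ is large. ∎

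**Lemma B.2.** *Suppose a nonrandomized test based on $m'=\lfloor m/2\rfloor$ rows errs with probability at most $2e^{-c_0m}$ at $\delta=0$ and at every $\delta\in S$. Then $\mathcal M(S)\ge cm$ for $m\ge C$, where $c,C$ depend only on $c_0$.*

*Proof.* Take $t=\lfloor c'm\rfloor\le m/2$, with $c'$ so small that $\binom mt\le e^{c_0m/2}$. For each set $J$ of $t$ rows, run the test on the first $m'$ rows outside $J$. Let $\mathcal A$ be the event that all these runs accept, and $\mathcal B$ the event that all reject. For large $m$, a union bound gives $\mathbb P_0(\mathcal A)\ge3/4$ and $\mathbb P_\delta(\mathcal B)\ge3/4$ for $\delta\in S$. An array in $\mathcal A$ and an array in $\mathcal B$ differ in more than $t$ rows. So $f=\min\{t+1,d_H(\cdot,\mathcal A)\}$ gives margin at least $(t+1)/2$. ∎

### B.2 Amplification

Call a set or a probability measure *invariant* if it is preserved by permutations and sign changes. Given $\tau\in(0,\frac12]$ and a probability measure $\pi$ on $[-1,1]^N$, draw $\delta^1,\delta^2,\dots$ independently from $\pi$, and define
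$$x^0=0,\qquad x^{k+1}_j=x^k_j+\tfrac12\delta_j^{k+1}\mathbf 1\{|x^k_j|<\tau\}.\tag{4}$$
Coordinate $j$ is *free* while $|x_j^k|<\tau$, and *frozen* afterwards. The walk stays in $[-1,1]^N$.

**Lemma B.3.** *Let $S$ be nonempty, compact and invariant, and let $\kappa$ be the first time the walk (4) enters a closed set $S'$. If $\mathbb E\kappa\le k_0$ for every invariant $\pi$ on $S$, then $\mathcal M(S)\ge\mathcal M(S')/k_0$.*

*Proof.* Modulo constants, $\mathcal F$ is a compact convex set in finite dimension. By the minimax theorem there is a probability measure $\pi$ on $S$ such that
$$\int\mathbb E_\delta g\,d\pi(\delta)-\mathbb E_0g\le\mathcal M(S)\qquad\text{for all }g\in\mathcal F.\tag{5}$$
Both $\mathcal F$ and $\mathbb P_0$ are preserved by signed permutations of the columns. After averaging, we may therefore take $\pi$ invariant.

For $x\in[-1,1]^N$, consider the channel that independently replaces each $Y_{ij}$ by a random sign with mean $x_j+\frac12Y_{ij}\mathbf 1\{|x_j|<\tau\}$. Given $f\in\mathcal F$, let $g_x(Y)$ be the expected value of $f$ at the output. The channel acts on the rows independently, so $g_x\in\mathcal F$.

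Put $F(x)=\mathbb E_xf$. Then $\mathbb E_0g_x=F(x)$, and $\mathbb E_\delta g_x$ is the value of $F$ after one step of (4) from $x$ driven by $\delta$. By (5), $F(x^k)-k\mathcal M(S)$ is a supermartingale. Since $F$ is bounded and $\mathbb E\kappa<\infty$, optional stopping gives
$$\inf_{x\in S'}F(x)-F(0)\le\mathbb EF(x^\kappa)-F(0)\le k_0\mathcal M(S).$$
Take the supremum over $f$. ∎

**Proposition B.4.** *For $m\ge C$ and $\alpha>0$,*
$$\mathcal M(\{\|\delta\|_2\ge\alpha\})\ge c\min\{m,\ m\alpha,\ m^{3/2}\alpha^2/\sqrt N\}.$$

*Proof.* We first find $\alpha_*$ such that the claim holds for $\alpha\ge\alpha_*$, and
$$\mathcal M(\{\|\delta\|_2\ge\alpha_*\})\ge cm^{3/2}\alpha_*^2/\sqrt N.\tag{6}$$

If $m\ge N$, take $\alpha_*^2=C_1N/m$. Lemma B.1 with $s=N$ proves the claim for $\alpha\ge\alpha_*$. At $\alpha_*$ it gives margin at least $c\sqrt{mN}$, which is (6).

If $m<N$, take $\alpha_*^2=\sqrt{N/m}>1$. Let $\bar Y$ be the average of $m'$ rows, and let $T=m'\|\bar Y\|_2^2-N$. With $\xi=\sqrt{m'}(\bar Y-\delta)$,
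$$\mathbb E_\delta T=(m'-1)\|\delta\|_2^2,\qquad T-\mathbb E_\delta T=2\sqrt{m'}\langle\delta,\xi\rangle+\sum_j(\xi_j^2-\mathbb E_\delta\xi_j^2).$$
The $\xi_j$ are independent and sub-Gaussian with parameter one. Reject when $T\ge(m'-1)\alpha_*^2/2$. By the inequalities of Hoeffding and Bernstein, the error at $\delta=0$, and at any $\delta$ with $\|\delta\|_2\ge\alpha_*$, is at most
$$2\exp(-c\min\{m\alpha_*^2,\ m^2\alpha_*^4/N\})=2e^{-cm}.$$
Lemma B.2 gives margin at least $cm$ for all $\alpha\ge\alpha_*$, and hence also (6).

Now let $\alpha<\alpha_*$. We apply Lemma B.3 with $\tau=\frac12$ and $S'=\{\|x\|_2\ge\alpha_*\}$. Before time $\kappa$, at most $4\alpha_*^2\le4C_1N/m\le N/2$ coordinates are frozen. Consider the potential $\min\{\|x\|_2^2,16\alpha_*^2\}$ at a state with $\|x\|_2<\alpha_*$. The next increment $\Delta$ has the same law as $-\Delta$. If $\|\Delta\|_2\le3\alpha_*$, the truncation is inactive, and averaging over $\pm\Delta$ raises the potential by $\|\Delta\|_2^2$. Otherwise it rises by at least $3\alpha_*^2$.

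Let $w\in[0,1]$ be the fraction of $\|\delta^{k+1}\|_2^2$ that lies on free coordinates. Then $\|\Delta\|_2^2\ge w\alpha^2/4$, and invariance gives $\mathbb Ew\ge\frac12$. So the potential has drift at least $\alpha^2/8$, and $\mathbb E\kappa\le128\alpha_*^2/\alpha^2$. Lemma B.3 and (6) finish the proof. ∎

Let $S(s,\tau)$ be the set of $\delta$ having at least $s$ entries of absolute value at least $\tau$.

**Proposition B.5.** *There is an absolute $b>0$ such that, for integers $s\ge1$ and $m\tau^2\ge C$,*
$$\mathcal M(S(s,4\tau))\ge c\min\big\{m,\ m\tau\sqrt s,\ s\sqrt{m/(Nq)}\big\},\qquad q=e^{-bm\tau^2}.$$

*Proof.* We may assume $\tau\le\frac14$ and $s\le N$, since otherwise the set is empty. In particular $m\ge C$. Take $b=\min\{1/48,1/(2C_1)\}$. For large $C$ we have
$$q\le\tfrac14,\qquad2e^{-m'\tau^2/8}\le q,\qquad C_1\log(e/q)\le m\tau^2.$$
Let $u=\min\{Nq,\sqrt{Nqm}\}$ and $s_*=\lceil u\rceil$. We first treat $s\ge s_*$, and show that $\mathcal M(S(s_*,\tau))\ge cu\sqrt{m/(Nq)}$.

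Suppose $Nq\le m$, so that $u=Nq$. For $s\ge s_*$, Lemma B.1 applies with $\alpha=\tau\sqrt s$ and gives $\mathcal M(S(s,\tau))\ge cm\min\{1,\tau\sqrt s\}$. At $s=s_*$ this is at least $c\sqrt{mNq}$, as required.

Suppose $Nq>m$, so that $u=\sqrt{Nqm}$ and $s_*\le2Nq$. Let $T$ count the coordinates with $|\bar Y_j|\ge\tau/2$, where $\bar Y$ averages $m'$ rows. A coordinate is counted with some probability $q_0\le q$ if $\delta_j=0$, and with probability at least $3/4$ if $|\delta_j|\ge\tau$. It is always counted with probability at least $q_0$. Indeed, for $|\delta_j|<1$ the likelihood ratio of $z=m'|\bar Y_j|$ is proportional to $\cosh(z\operatorname{artanh}\delta_j)$, which is nondecreasing in $z$.

On $S(s_*,\tau)$, therefore, $T$ stochastically dominates the independent sum $\mathrm{Bin}(s_*,\frac34)+\mathrm{Bin}(N-s_*,q_0)$. This sum has mean at least $Nq_0+s_*/2$ and variance at most $3Nq$. By Bernstein's inequality, the test $\mathbf 1\{T\ge Nq_0+s_*/4\}$ has errors at most $\exp(-cs_*^2/(Nq))\le e^{-cm}$. Lemma B.2 gives margin at least $cm=cu\sqrt{m/(Nq)}$ for all $s\ge s_*$.

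It remains to treat $s<s_*$. In this case $u>1$, so $s_*\le2u\le N/2$. Apply Lemma B.3 with this $\tau$, $S=S(s,4\tau)$ and $S'=S(s_*,\tau)$. At each step, choose at random $s$ of the coordinates with $|\delta_j^{k+1}|\ge4\tau$. By invariance they form a uniform $s$-subset, and each one that is free becomes frozen. Before time $\kappa$ at least half of all coordinates are free. So the number of frozen coordinates, truncated at $2s_*$, has drift at least $s/2$. Hence $\mathbb E\kappa\le4s_*/s\le8u/s$, and the margin is at least $cs\sqrt{m/(Nq)}$. ∎

### B.3 Completing the Proof

Write $x=\sqrt m\,\delta/A$. We cover $\{\Psi(\delta/A)\ge1\}$ by sets, each with an integer *index* $l\ge1$ and margin at least
$$c_2\min\{m,\ A\sqrt{mKl}\},$$
where $c_2$ is absolute and $A$ is large.

*Diffuse signals.* The set $\mathcal D=\{\|x\|_2^2\ge\frac18\max\{K,\sqrt{NK}\}\}$ has index 1, and its margin bound follows from Proposition B.4. If $K\ge N$, this set is already a cover, because $\Psi(\delta/A)\le\|x\|_2^2/K$. For the remaining sets suppose $K<N$, and put $\ell=1+\frac14\log(N/K)$.

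*Large entries.* The set $\mathcal E=\{\sum_jx_j^2\mathbf 1\{x_j^2>\ell\}\ge K/2\}$ has index 1. Let $s=\lceil K/\ell\rceil$. On $\mathcal E$, either at least $s$ entries have $x_j^2>\ell$, or $\|x\|_{(s)}^2\ge\max\{K/2,\ell\}$. In both cases $\|x\|_{(s)}^2\ge s\ell/3\ge K/3$. Also $\log(eN/s)\le5\ell$. So Lemma B.1 gives the margin bound once $A^2\ge15C_1$.

*Intermediate entries.* For integers $1\le l\le\ell$, let $s_l=\lceil e^{-2l}\sqrt{NK}/8\rceil$, and note that $s_l\ge K/60$. The set $\mathcal S_l=\{\#\{j:x_j^2\ge l\}\ge s_l\}$ has index $l$. Proposition B.5, with $m\tau^2=A^2l/16$, bounds its margin below by
$$c\min\big\{m,\ A\sqrt{mKl},\ \sqrt{mK}\,e^{(bA^2/32-2)l}\big\}.$$
For large $A$ the third term exceeds the second.

If $x$ lies in none of these sets, then, since $e^z-1\le2z$ on $[0,1]$,
$$\Psi(\delta/A)\le\frac12+\frac{2\|x\|_2^2+\sum_{1\le l\le\ell}e^{l+1}\#\{j:x_j^2\ge l\}}{\sqrt{NK}}\le\frac12+\frac14+\frac{e}{8(e-1)}<1.$$
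So the sets form a cover. Discard the empty ones. Each remaining index satisfies $l\le m/A$, because $x_j^2\le m/A^2$ and $m\ge A$.

Choose $B=B(\beta)$ with $4\sum_{l\ge1}e^{-2Bl}\le\beta$, and take $\eta_0\le c_2/8$. Recall that $\eta m\le\sqrt{mK}$. For $A$ large in terms of $B$, every margin exceeds $4\eta m+2\sqrt{Blm}$. For each set in the cover choose $f\in\mathcal F$ witnessing this. Reject if, for at least one set, the observed array satisfies
$$f-\mathbb E_0f>2\eta m+\sqrt{Blm}.$$
The adversary changes each $f$ by at most $2\eta m$. By (F1), the Type I error is at most $3\sum_{l\ge1}e^{-2Bl}$ and the Type II error is at most $e^{-2B}$. ∎

## C PROOF OF THEOREM 2.1(b)

Split the coordinates according to which term attains the minimum in (2). This gives $A\sqrt m\,\delta=y+z$, where $y$ and $z$ have disjoint supports and
$$\|y\|_2^2\le K,\qquad\sum_jw_j\le\sqrt{NK},\qquad w_j=e^{z_j^2}-1.$$
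Let $\sigma$ be a uniform signed permutation, and take $Q\equiv\frac12$ and $P=\frac12+\sigma\delta$. Let $\nu$ be the law of the array $(2a_j(G_i)-1)$, averaged over $\sigma$.

Given $\sigma$, this array can be generated by choosing each entry at random from two independent sign arrays with means $4\sigma z/(A\sqrt m)$ and $4\sigma y/(A\sqrt m)$. These means lie in $[-1,1]^N$ because $A\ge4$. Let $\nu_z$ be the averaged law of the first array, and let $a=16/A^2\le1$. Data processing, the chain rule and convexity give
$$\mathrm{KL}(\nu\|\mathbb P_0)\le\log(1+\chi^2(\nu_z\|\mathbb P_0))+a\|y\|_2^2.$$

Let $\varpi$ be a uniform permutation and let the $\zeta_j$ be independent fair signs. Comparing power series shows that $\cosh(az_jz_{j'})\le1+a^2w_jw_{j'}$. Hence
$$1+\chi^2(\nu_z\|\mathbb P_0)=\mathbb E\prod_j\Big(1+\frac{a\zeta_jz_jz_{\varpi(j)}}m\Big)^m\le\mathbb E\prod_j\cosh(az_jz_{\varpi(j)})\le\sum_{k=0}^N\frac{a^{2k}\mathsf e_k(w)^2}{\binom Nk},$$
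where $\mathsf e_k$ is the elementary symmetric polynomial. We have $\mathsf e_k(w)\le(\sum_jw_j)^k/k!$ and $k!\binom Nk\ge(N/e)^k$, so the sum is at most $\exp(ea^2K)$. Therefore $\mathrm{KL}(\nu\|\mathbb P_0)\le4aK=64K/A^2$.

If $\eta^2m\le1$, Pinsker's inequality gives $\mathrm{TV}(\nu,\mathbb P_0)\le8/A$. If $\eta^2m>1$, then (F2) couples $\nu$ with $\mathbb P_0$ so that the expected number of differing rows is at most $8\eta m/A$. The adversary draws the coupled null array given the observed one, and substitutes it if at most $\eta m$ rows differ. By Markov's inequality this fails with probability at most $8/A$. In both cases the data are within total variation $8/A$ of clean data with $P=Q\equiv\frac12$. The risk is thus at least $1-8/A$, which is at least $1-\beta$ for large $A$. ∎

## D REMAINING PROOFS FOR SECTION 2

*Proof of Corollary 2.2.* If $\delta\in[-1,1]^N$ and $\|\delta\|>A\rho$, then $\Psi(\delta/A)>1$ by (3), and Theorem 2.1(a) applies. If $\delta_*$ attains (3), then every vector in $\mathcal O(\delta_*/A)$ has norm $\rho/A$, and Theorem 2.1(b) applies. ∎

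*Proof of Theorem 2.3.* Let $\rho_r$ denote (3) for the $L_r$ norm, and let constants depend on $r$. Note that $K\le m$. As in Section C, $\Psi(\delta)\le1$ gives $\sqrt m\,\delta=y+z$ with $\|y\|_2^2\le K$ and $\sum_j(e^{z_j^2}-1)\le\sqrt{NK}$.

For $2\le r<\infty$ we have $|z_j|^r\lesssim e^{z_j^2}-1$, so $\sqrt m\,\rho_r\lesssim\sqrt K+(NK)^{1/(2r)}$. The first term is attained when $\sqrt m\,\delta$ has a single nonzero entry $\sqrt K$. The second term matters only when $K\le N$. It is then attained, up to a constant, by $\lfloor\sqrt{NK}\rfloor$ entries equal to $\frac12$. Hence
$$\rho_r\asymp\eta+\frac{n^{1/r}}{\sqrt m}+\frac{(n\eta)^{1/r}}{m^{(r-1)/(2r)}}.\tag{7}$$

For $1\le r<2$, Hölder's inequality gives $\rho_r\le N^{1/r-1/2}\rho_2$. This order is attained by the constant vector with $m\delta_j^2=K/N$ or, when $K\le N$, by the one with $m\delta_j^2=\frac12\sqrt{K/N}$.

For $r=\infty$, the decomposition and vectors with one nonzero entry give $\rho_\infty\asymp\min\{1,\eta+\sqrt{\log n/m}\}$.

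In each case, comparing $\varepsilon$ with every term of $\rho_r$ and applying Corollary 2.2 gives the theorem. ∎

*Proof of Proposition 2.4.* Let $s=\lfloor\sqrt N\rfloor$ and $a=\varepsilon s^{-1/r}$. Let $\delta$ equal $a$ on a uniform $s$-subset and zero elsewhere. Let $\xi_1,\dots,\xi_m$ be independent, equal to $1$ with probability $1-\eta/2$ and to $1-2/\eta$ otherwise, so that $\mathbb E\xi_i=0$. Under $\mathbb Q_1$, draw $G_i\sim\mathrm{IER}(\frac12+\xi_i\delta)$ and $H_i\sim\mathrm{IER}(\frac12)$. This is well defined for large $n$. With probability $1-o(1)$ at most $\eta m$ of the $\xi_i$ differ from 1, which gives the total variation claim.

Products of the signed edge indicators form an orthonormal basis under $\mathbb Q_0$. By Cauchy-Schwarz, it suffices to show that the squared $\mathbb Q_1$-means of the products of degrees $1,\dots,D$ have sum $o(1)$. Products involving some $H_i$ have mean zero. For the others, passing from sets of entries to ordered tuples bounds the sum by
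$$\sum_{d=1}^D\frac{4^d}{d!}\,\mathbb E\langle\xi,\xi'\rangle^d\ \mathbb E\langle\delta,\delta'\rangle^d,$$
where primes denote independent copies. The $k$-th factorial moment of the overlap of the two supports is at most $(s^2/N)^k\le1$. Its $d$-th moment is therefore at most the $d$-th Bell number, which is at most $d!$. Hoeffding's inequality gives $\mathbb E|\langle\xi,\xi'\rangle|^d\le(C\sqrt{md}/\eta^2)^d$. So the sum is at most $\sum_{d\ge1}(Ca^2\sqrt{mD}/\eta^2)^d$, which is $o(1)$ when $mD\ll n^{4/r}$. ∎

## E PROOF OF THEOREM 3.1

### E.1 Proof of Part (a)

View an optimal robust test as a function $\phi$ from the $2m$ graphs to $[0,1]$. Let $\mathcal A$ be the set of data for which $\phi<\frac12$ after every admissible corruption. Let $\mathcal B$ be the set for which $\phi>\frac12$ after every admissible corruption. By Markov's inequality, $\mathcal A$ has probability at least $\frac12$ under every null, and $\mathcal B$ has probability at least $\frac12$ under every alternative.

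On clean data use the test $\mathbf 1\{\phi\ge\frac12\}$. If it rejects, the data are at Hamming distance more than $\eta m$ from $\mathcal A$. If it accepts, they are at distance more than $\eta m$ from $\mathcal B$. By (F3) with $k=2m$, each error probability is at most $2e^{-\eta^2m/2}$. ∎

### E.2 Proof of Part (b)

Let $M=20m$ and $0\le t\le M/10$. Define a channel $W$ on a column $y\in\{\pm1\}^M$ in three steps:

1. Independently replace each entry by a fair sign with probability $\frac12$.
2. Discard the first $t$ entries.
3. Output $2m$ draws $V_1,\dots,V_{2m}$, taken without replacement from the remaining entries.

**Lemma E.1.** *Let $\mu$ be uniform on the columns with a given sum, and let $\nu$ be any law on these columns. Then*
$$\mathrm{KL}(\nu W\|\mu W)\le\frac{102\,t}M\,\mathrm{KL}(\nu\|\mu).$$
*The same bound holds for arrays with given column sums, when $W$ is applied to the columns independently.*

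*Proof.* If $t=0$, the output law depends only on the sum, so assume $t\ge1$. Let $X$ be the sum after step 1. Its law is the same for every input column with the given sum, so $X$ is independent of the input under both $\mu$ and $\nu$.

Given $X=x$, let $\tilde\mu$ and $\tilde\nu$ be the two laws of the column after step 1. They are the images of $\mu$ and $\nu$ under a common kernel, so $\mathrm{KL}(\tilde\nu\|\tilde\mu)\le\mathrm{KL}(\nu\|\mu)$. Moreover, $\tilde\mu$ is uniform on the columns with sum $x$. By convexity, it suffices to bound the divergence of the outputs given $X$ and then average.

Since $|\mathbb EX|\le M/2$, the event $|X|>0.7M$ has probability at most $2e^{-M/50}\le100t/M$. On this event we bound the divergence by $\mathrm{KL}(\nu\|\mu)$.

Suppose $|x|\le0.7M$. Let $U$ be the sum of the discarded entries, and condition on $(V_1,\dots,V_{i-1})=v$. Under either law, the conditional mean of $V_i$ is
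$$\frac{x-\sum_{k<i}v_k-\mathbb E[U\mid v]}{M-t-i+1},$$
and the denominator is at least $0.8M$. Under $\tilde\mu$ this mean equals $(x-\sum_{k<i}v_k)/(M-i+1)$, which is at most $8/9$ in absolute value. For random signs with means $p$ and $p'$, where $|p'|\le8/9$, the divergence is at most $(p-p')^2/(1-p'^2)\le5(p-p')^2$.

Under $\tilde\mu(\cdot\mid v)$, the variable $U$ is a sum of $t$ draws without replacement. By (F4), the conditional divergence of $V_i$ is at most
$$\frac{10\,t}{(0.8M)^2}\,\mathrm{KL}\big(\tilde\nu(\cdot\mid v)\,\|\,\tilde\mu(\cdot\mid v)\big).$$
By the chain rule, the average of the last divergence over $v$ under $\tilde\nu$ is at most $\mathrm{KL}(\tilde\nu\|\tilde\mu)$. Summing over the $M/10$ draws gives at most $(2t/M)\mathrm{KL}(\nu\|\mu)$. Together with the previous case, this proves the bound for one column.

For arrays, $\mu=\bigotimes_j\mu_j$. Let $y^j$ and $V^j$ be the input and output of column $j$. The chain rule and the one-column bound give
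$$\mathrm{KL}(\nu W\|\mu W)\le\frac{102\,t}M\sum_j\mathbb E\,\mathrm{KL}\big(\nu(y^j\in\cdot\mid V^{<j})\,\|\,\mu_j\big).$$
Given $y^{<j}$, the outputs $V^{<j}$ are independent of $y^j$. By convexity, conditioning on $y^{<j}$ in place of $V^{<j}$ can only increase each term. The sum then equals $\mathrm{KL}(\nu\|\mu)$. ∎

We now construct the test. Suppose $\mathcal R_{m,0}(S/2)\le e^{-L}$. By Section A, there is a test $\phi$ on $2m$ rows that errs with probability at most $e^{-L}$ when their mean is $0$ or lies in $S/2$.

Form the $M\times N$ array $Y$ from the $M$ pairs of graphs, and let $t=2\lfloor2\eta M\rfloor\le M/10$. For a set $J$ of $t$ rows, move $J$ to the front, apply $W$ to each column, and run $\phi$. Let $g(Y,J)$ be the resulting probability of rejection. It depends only on the rows outside $J$. Define
$$\mathcal A=\{Y:g(Y,J)<\tfrac12\text{ for all }J\},\qquad\mathcal B=\{Y:g(Y,J)>\tfrac12\text{ for all }J\}.$$
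An array in $\mathcal A$ and an array in $\mathcal B$ differ in more than $t$ rows. Accept exactly when the observed array is within $t/2$ rows of $\mathcal A$. The adversary changes at most $t/2$ rows. So the test accepts whenever the clean array is in $\mathcal A$, and rejects whenever it is in $\mathcal B$.

Fix the null $\delta=0$ or an alternative $\delta\in S$. Let $E$ be the event $Y\notin\mathcal A$ in the first case and $Y\notin\mathcal B$ in the second. On $E$, choose $J(Y)$ for which $\phi$ errs with conditional probability at least $\frac12$. Outside $E$, choose $J(Y)$ arbitrarily. Let $\nu$ be the law of $Y$ with the rows $J(Y)$ moved to the front.

Summing over the possible values of $J(Y)$ gives $\nu\le\binom Mt\mathbb P_\delta$, so $\mathrm{KL}(\nu\|\mathbb P_\delta)\le\log\binom Mt$. Reordering rows does not change the column sums, so these have the same law under $\nu$ and $\mathbb P_\delta$. Given the column sums, $\mathbb P_\delta$ is uniform. Applying Lemma E.1 conditionally and averaging gives
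$$\mathrm{KL}(\nu W\|\mathbb P_\delta W)\le\frac{102\,t}M\log\binom Mt\le C\eta^2m\log\frac1\eta.$$

Under $\mathbb P_\delta W$, the output consists of $2m$ rows of independent signs with mean $\delta/2$, so $\phi$ errs with probability at most $e^{-L}$. Under $\nu W$, it errs with probability at least $\mathbb P_\delta(E)/2$. By (F5), the risk of our test is at most
$$\frac4L\Big(C\eta^2m\log\frac1\eta+\log2\Big).$$
This is at most $\beta$ for the value of $L$ in the theorem. ∎
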